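**OMITTING COLUMN ADJUSTMENTS IN THE ITERATIVE SCALING PROCEDURE: ACCELERATION AND LOWER BOUNDS**

Claude

*Autonomous unpublished manuscript*

The iterative scaling procedure (ISP) of Deming and Stephan [4], also called Sinkhorn's algorithm, fits a non-negative matrix to given totals by rescaling its rows and columns in turn. Pretzel [11] determined when it converges. He also showed that the limit is unchanged if one column is never adjusted, and reported that this modified procedure (MISP) was markedly slower in numerical examples. This raises the question whether leaving out adjustments can ever be an advantage, and how large the advantage can be.

The speed of the ISP itself is well understood. If no non-zero cell tends to zero, convergence is geometric and is governed by a second eigenvalue λ (Knight [6]; Qu, Galichon, Gao and Ugander [12]). Over-relaxation improves the local rate by an amount depending only on λ [7]. If some non-zero cell tends to zero, the error has order $1/n$ ([12] and Wang [15]; see [16] for finer results with two blocks). Cohen and Nathanson [3] proved that the ISP cannot reach its limit in finitely many scalings unless it does so in two.

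Existing comparison theorems suggest that omissions should not help. Tsitsiklis [14] showed that a monotone iteration, suitably started, is fastest when every coordinate is updated at every step. Peres and Winkler [10] proved an analogue for monotone spin systems. Greedy versions of the ISP [1] make partial adjustments in order to make each step cheaper. Delays can accelerate linear averaging (Moradian and Kia [9]), but there the update rule itself is changed.

We prove here that omissions alone can give an unbounded gain. Suppose that the entries of the matrix lie between two fixed positive numbers and that its $N$ column totals are equal. For large $N$, suitable omissions make the error decrease asymptotically by a factor $N^{-1/2+o(1)}$ or better in each cycle. There are such matrices for which the ISP has factor $1/4$ and no choice of omitted columns gives a factor below $1/(18N)$. On these the greatest possible gain in correct digits per cycle has exact order $\log N$. These statements follow from Theorem 1.

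Pretzel notes that unadjusted columns may be merged into one. Our other results use the reverse operation of cutting a column into proportional pieces, which has no effect on the ISP. If no non-zero cell tends to zero, cuts and omissions reach the limit exactly in finitely many cycles. Otherwise they cannot eventually reduce the divergence from the limit even by a constant factor (Theorem 2). Finally, under a generic condition on the limit, Pretzel's observation holds in a strong form: from an open set of initial matrices, no interleaving of the ISP and the MISP has a factor below λ. But once his exceptional column is cut, a periodic schedule converges quadratically (Theorem 3).

Our schedules are constructed using the limit matrix. The theorems therefore measure what the adjustments can achieve, and we claim no saving in arithmetic for computing an unknown limit.

Throughout, $A$ is a non-negative matrix with $N\ge2$ columns whose *pattern*, the bipartite graph of its non-zero cells, is connected. The totals $r_i,c_j$ are positive, and $\sum r_i=\sum c_j=1$. We assume that some non-negative matrix with these totals vanishes wherever $A$ does. By [11, Theorem 1], the ISP converges to such a matrix $Q$, whose pattern is the largest possible. On that pattern $Q$ is obtained from $A$ by multiplying rows and columns by positive numbers. We call the problem *regular* if $Q$ has the same pattern as $A$.

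To *adjust* a row or column is to rescale it to its total. A *schedule* is a sequence $S_0,S_1,\ldots$ of sets of columns. Let $A_0$ be $A$ with its rows adjusted. Cycle $n$ produces $A_{n+1}$ from $A_n$ by adjusting the columns outside $S_n$ and then all the rows. The ISP has $S_n=\emptyset$, and the MISP has $S_n=\{1\}$. The *factor* of a schedule is $\limsup\|A_n-Q\|^{1/n}$, where $\|\cdot\|$ is the maximum norm. To *cut* a column is to replace it by finitely many positive multiples which add up to it, and to divide its total in the same proportions.

For a vector $z$ indexed by columns we write
$$\langle z\rangle=\sum c_jz_j,\qquad \|z\|_1=\langle|z|\rangle,\qquad \operatorname{osc}z=\max z_j-\min z_j .$$
Products and quotients of vectors are taken coordinatewise, numbers are identified with constant vectors, and $1_S$ is the indicator of $S$.

In a regular problem define vectors $\varphi_j$ and a matrix $P$ by
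$$\varphi_j=\Big(\frac{q_{ij}}{c_j\sqrt{r_i}}\Big)_i,\qquad p_{jk}=c_k\,\varphi_j\cdot\varphi_k .$$
Then $P$ is stochastic and irreducible. It is self-adjoint and positive semidefinite for the inner product $\langle zz'\rangle$. Let $\lambda<1$ be its second largest eigenvalue and $\mu\ge0$ its least. Cutting does not change its non-zero eigenvalues.

The first result is as follows.

**THEOREM 1.** (a) *For $\kappa\ge1$ and $\frac12\le\theta<1$ there is $\zeta_0(\kappa,\theta)>0$ with the following property. If the problem is regular, $q_{ij}\le\kappa r_ic_j$ for all $i,j$, $\lambda\le\theta$, and*
$$\zeta:=20\kappa^2(\max c_j)\sqrt{\log N}\le\zeta_0,$$
*then some schedule has factor at most $8\sqrt\zeta$. No column is cut.*

(b) *In a regular problem with $A_0\ne Q$, every schedule has factor at least $\mu$.*

Suppose for instance that $1\le a_{ij}\le\Lambda$ and $c_j=1/N$. Summing the inequalities $\Lambda^{-2}q_{il}q_{kj}\le q_{ij}q_{kl}\le\Lambda^2q_{il}q_{kj}$ over $k,l$ gives $\Lambda^{-2}\le q_{ij}/(r_ic_j)\le\Lambda^2$. Hence $p_{jk}\ge\Lambda^{-2}c_k$ and $\lambda\le1-\Lambda^{-2}$. For $N$ large in terms of Λ, part (a) gives a factor at most
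$$36\Lambda^2N^{-1/2}(\log N)^{1/4}.$$

For an example in the other direction, let $\ell=4^k$ and $N=2\ell$, and write $J$ for a square matrix of ones. The matrix $H=(J_4-2I)^{\otimes k}$ is symmetric, has entries $\pm1$ and row sums $\sqrt\ell$, and satisfies $H^2=\ell I$. Take $Q$ proportional to
$$\begin{pmatrix}3&1\\1&3\end{pmatrix}\otimes(2J_\ell+H),$$
and obtain $A$ from this product by doubling the first $\ell$ columns. Then we may take $\Lambda=18$, and
$$\mu=\tfrac14(2\sqrt\ell+1)^{-2}\ge 1/(18N).$$
The ISP reduces to a $2\times2$ problem with $\lambda=\mu=1/4$, so its factor is $1/4$.

We begin the proof by expressing the procedure in terms of column multipliers. In a regular problem $A_n=Q(v_n)$ for a positive vector $v_n$, where
$$Q(v)_{ij}=q_{ij}v_j/y_i,\qquad y_i=\sum_kq_{ik}v_k/r_i .$$
Adjusting column $j$ replaces $v_j$ by $(Tv)_j=c_j/\sum_i(q_{ij}/y_i)$. A cycle omitting $S$ therefore replaces $v$ by
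$$v'=Tv+1_S(v-Tv).\tag{1}$$
Each $(Tv)_j$ is a harmonic mean of arithmetic means of $v$, so all multipliers stay between $\min v_0$ and $\max v_0$. Uniformly in this range,
$$Tv=Pv+O\big((\operatorname{osc}v)^2\big),\tag{2}$$
and $\|Q(v)-Q\|$ lies between two positive multiples of $\operatorname{osc}v$. The lower estimate uses connectedness, since $v_j/v_k$ can be read from $Q(v)$ whenever columns $j,k$ have non-zero cells in a common row. By the *linear procedure* we mean (1) with $P$ in place of $T$.

An omitted column retains an old multiplier. If old and new multipliers lie near different constants, mixing them in suitable proportions produces an intermediate constant, and every constant vector represents $Q$. The following lemma replaces these proportions by a set of whole columns. Its hypotheses, and those of Propositions 1 and 2, are those of Theorem 1(a).

**LEMMA 1.** *Let $\alpha\in[0,1]^N$ and let $b,b'$ be vectors. There is a set $S$ contained in the support of α such that, with $\xi=1_S-\alpha$,*
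$$\|P(\xi\,b\,Pz)\|\le\zeta\|b\|\|z\|_1\quad\text{for all }z,$$
*and likewise with $b'$ in place of $b$.*

*Proof.* We use the theorem of Bansal, Dadush, Garg and Lovett [2, Theorem 1.3]. For vectors $U_k$ of Euclidean length at most 1 and numbers $x_k\in[-1,1]$, it provides random signs $\epsilon_k$ such that $Y=\sum(\epsilon_k-x_k)U_k$ satisfies $\mathbb E\exp(V\cdot Y)\le\exp(20\,V\cdot V)$ for every $V$.

We may suppose that $\|b\|,\|b'\|\le1$. Put $\nu=\max c_j$ and note that $0\le\varphi_j\cdot\varphi_k\le\kappa$. For $k$ in the support of α take
$$x_k=2\alpha_k-1,\qquad U_k=\frac{c_k}{\sqrt2\,\kappa\nu}(b_k,b'_k)\otimes\varphi_k\otimes\varphi_k ,$$
and let $S=\{k:\epsilon_k=1\}$.

Let $V$ be one of the $2N^2$ vectors $(1,0)\otimes\varphi_j\otimes\varphi_l$ and $(0,1)\otimes\varphi_j\otimes\varphi_l$. Its length is at most κ, so $|V\cdot Y|>20\kappa\sqrt{\log N}$ with probability at most $2N^{-5}$. Some $S$ avoids all these events. For this $S$ and all $j,l$,
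$$\Big|\sum_kc_k\xi_kb_k(\varphi_j\cdot\varphi_k)(\varphi_k\cdot\varphi_l)\Big|\le\zeta ,$$
and likewise for $b'$. Multiply by $c_l|z_l|$ and sum over $l$.

We call $v$ *ρ-primed*, with level $t$, gap $g\ne0$ and weight $u$, if $0\le\rho u\le\frac14$ and

(i) $|v_j-t-g|\le|g|/4$ whenever $u_j>0$;

(ii) $\|Tv-t\|\le\rho|g|/4$;

(iii) $\|P((u-1)(t+\rho g-Tv))\|\le12\zeta|g|$.

Thus the columns in the support of $u$ retain a value near $t+g$, while an adjusted column receives a value near $t$. Condition (iii) says that the retaining columns are sufficiently representative. Put $\rho_*=8\sqrt\zeta$.

**PROPOSITION 1.** *There is $g_0>0$, depending on the problem, with the following property. If $v$ is ρ-primed with $\rho_*\le\rho\le\frac18$ and $|g|\le g_0$, then some cycle produces a vector $v'$ which is $\rho_*$-primed with gap $-\rho g$, and $\operatorname{osc}v'\le2|g|$.*

*Proof.* Put $w=Tv$, $t'=t+\rho g$, $g'=-\rho g$ and $h=t'-w$. Let $b=v-w$ on the support of $u$, and $b=0$ elsewhere. By (ii), $3\rho/4\le h/g\le5\rho/4$. By (i) and (ii), $5/8\le b/g\le2$ on the support of $u$. Define $\alpha=uh/b$ there and $\alpha=0$ elsewhere, so that $0\le\alpha\le2\rho u\le\frac12$.

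Choose $S$ by Lemma 1, with $b'=1/(1-\alpha)$. Then
$$v'=w+1_Sb=t'+(u-1)h+\xi b.\tag{3}$$
By (i) and (ii), $\operatorname{osc}v'\le2|g|$. By (2) we can choose $g_0$ so that
$$\|Tv'-Pv'\|\le\zeta\rho_*|g|\le\zeta|g'|.$$

We verify the three conditions for the level $t'$, the gap $g'$ and the weight
$$u'=(1-1_S)/(1-\alpha)=1-\xi b'.$$
Here $0\le u'\le2$, so $\rho_*u'\le\frac14$. Outside $S$ we have $v'=w$, and $t'+g'=t$. Thus the new condition (i) follows from the old condition (ii).

Next, (3), (iii) and Lemma 1 with $z=1$ give $\|Pv'-t'\|\le14\zeta|g|$. Hence
$$\|Tv'-t'\|\le16\zeta|g|=\rho_*^2|g|/4\le\rho_*|g'|/4,$$
which is the new condition (ii).

Finally put $t''=t'+\rho_*g'$. Since $v'-w$ has constant sign and $P$ preserves means,
$$\|v'-w\|_1=|\langle v'\rangle-\langle w\rangle|\le14\zeta|g|+\|h\|\le2|g'|.$$
Also $\|w-t''\|\le2|g'|$, so $\|t''-v'\|_1\le4|g'|$. Lemma 1 for $b'$, with $z=t''-v'$, now gives
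$$\|P((u'-1)(t''-Tv'))\|\le8\zeta|g'|+\|Tv'-Pv'\|\le9\zeta|g'|.$$
This gives the new condition (iii).

It remains to reach a primed vector. For this we use the slowness of the MISP: one unadjusted column moves the other multipliers gradually, while keeping them nearly equal.

We first fix some constants, all depending only on κ and θ. Put
$$\Gamma=2\kappa,\qquad\gamma=1-\theta,\qquad B=(\Gamma\kappa+1)/\gamma,$$
and choose an integer $L>256\Gamma B/\gamma$. For $0<\eta<1$ let $m$ be the least integer with $\theta^{m-L-1}\le\eta$. Since $\eta m\to0$ as $\eta\to0$, we can fix η, the reciprocal of an integer, so that
$$3\Gamma B\eta\le1,\qquad3\eta(L+B)m\le1.$$
Let $n_0(s)$ be the least integer $n$ with $\Gamma\theta^n\le s$. Choose $\zeta_0$ so small that
$$8\sqrt{\zeta_0}\le\eta/4,\qquad(6L+4B)\zeta_0\le\eta B,$$
and $2sn_0(s)+(3L+B)s\le\frac12$ for $0<s\le\zeta_0$.

**PROPOSITION 2.** *Unless the ISP reaches $Q$ in finitely many cycles, there is a column $a$ with the following property. Let $R$ be any set of columns not containing $a$ such that*
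$$\|P((1_R-\eta)Pz)\|\le2\zeta\|z\|_1\quad\text{for all }z.\tag{4}$$
*Then finite schedules lead to $(\eta/4)$-primed vectors with weight $1_R/\eta$ and arbitrarily small gap.*

*Proof.* Along the ISP, $\operatorname{osc}v_n$ is positive and tends to zero. Along a subsequence we can therefore write
$$v_n=\langle v_n\rangle+\sigma_n(x+o(1)),$$
where $0\ne\sigma_n\to0$, $\langle x\rangle=0$ and $\|x\|=1$. Changing the signs of $x$ and $\sigma_n$ if necessary, we have $x_a=1$ for some $a$.

We shall find a finite schedule for the linear procedure, started at $x$, after which (i)–(iii) hold strictly with $P$ in place of $T$. By (2), the same schedule applied to $v_n$, for large $n$ in the subsequence, gives a primed vector with level $\langle v_n\rangle+\sigma_nt$ and gap $\sigma_ng$. This will prove the proposition.

Define the seminorm $[z]=\sup_{k\ge0}\theta^{-k}\|P^kz-\langle z\rangle\|$. For $k\ge1$ and any constant $t$, the bounds $p_{jl}\le\kappa c_l$ and $\lambda\le\theta$ give
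$$\|P^kz-\langle z\rangle\|\le\kappa\|P^{k-1}z-\langle z\rangle\|_1\le\kappa\theta^{k-1}\|z-t\|.$$
Consequently
$$\|z-\langle z\rangle\|\le[z]\le\Gamma\|z-t\|,\qquad[Pz]\le\theta[z].$$

Write $x_n$ for the linear iterates, $w_n=Px_n$, and $s=c_a\le\zeta$. All their entries lie in $[-1,1]$. First omit only column $a$, for $n_0(s)$ cycles. Then
$$w_{n+1}=Pw_n+G_n,\qquad G_n=(1-w_n(a))P1_{\{a\}} .$$
We have $0\le G_n\le2\kappa s$, so $[G_n]\le\Gamma\kappa s$. Also $\langle G_n\rangle=(1-w_n(a))s\in[0,2s]$. Restarting the count at the end of these cycles, we obtain
$$[w_0]\le s+\Gamma\kappa s/\gamma\le Bs,\qquad0\le\langle w_0\rangle\le2sn_0(s).$$

Now perform $m$ further cycles, omitting $a$ when $0\le n<L$ and omitting $R$ when $1\le n<m$. Put $G_n=0$ for $n\ge L$. Then
$$w_{n+1}=Pw_n+G_n+F_n,\qquad F_n=P(1_R(w_0-w_n)).$$
Let $k_n=\langle w_n\rangle-\langle w_0\rangle$. We claim that
$$[w_n]\le Bs,\qquad|k_n|\le3Ls\qquad(0\le n\le m).\tag{5}$$
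Suppose that this holds up to some $n<m$. Since $\|P1_R-\eta\|\le2\zeta$ by (4),
$$\|F_n+\eta k_n\|\le2\zeta|k_n|+2(\eta+2\zeta)Bs\le3\eta Bs.\tag{6}$$
Hence $[w_{n+1}]\le(\theta B+\Gamma\kappa+3\Gamma\eta B)s\le Bs$. Moreover $|\langle F_n\rangle|\le3\eta(L+B)s\le s/m$, and the same holds at earlier times. So $|k_{n+1}|\le2Ls+s$, and (5) follows.

By (5) and the choice of $\zeta_0$, we have $w_n(a)\le\frac12$. Thus $\langle G_n\rangle\ge s/2$ for $n<L$, and
$$k_m\ge Ls/2-s\ge Ls/4.$$
For $n\ge L$, (6) gives $[w_{n+1}]\le\theta[w_n]+3\Gamma\eta Bs$. Therefore
$$\max([w_{m-1}],[w_m])\le\eta Bs+3\Gamma\eta Bs/\gamma<\eta k_m/16.\tag{7}$$

Take $t=\langle w_m\rangle$, $g=-k_m$, $\rho=\eta/4$ and $u=1_R/\eta$. On $R$ we have $x_m=w_0$, so $|x_m-t-g|\le Bs<k_m/4$ there. This is (i), and (7) gives (ii).

For (iii), note that $\langle1_R\rangle\le2\eta$ and that $|x_m-t|\le5k_m/4$ on $R$. Outside $R$ we have $x_m=w_{m-1}$, so (6) and (7) give
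$$|x_m-t|\le[w_{m-1}]+|\langle F_{m-1}\rangle|\le\eta k_m/16+\eta(k_m+s+3Bs)\le2\eta k_m.$$
Thus $z=t+\rho g-x_m$ satisfies $\|z\|_1\le5\eta k_m$. By (4), $\|P((u-1)Pz)\|\le10\zeta|g|$, as required.

A set satisfying (4) exists. Apply Lemma 1 with $b=b'=1$ and $\alpha=\eta(1-1_{\{a\}})$, and observe that
$$\|P(1_{\{a\}}Pz)\|\le\kappa^2c_a\|z\|_1\le\zeta\|z\|_1 .$$
If the ISP terminates, its factor is zero. Otherwise Proposition 2, followed by repeated use of Proposition 1, gives $\operatorname{osc}v_n=O(\rho_*^n)$. This proves Theorem 1(a). Part (b) is trivial if $\mu=0$, and otherwise is the next proposition.

**PROPOSITION 3.** *If the problem is regular, $\mu>0$ and $A_0\ne Q$, then no schedule reaches $Q$, and every schedule has factor at least μ.*

*Proof.* For the first assertion we adapt the argument of [3]. Suppose that $v'$ in (1) is constant. By homogeneity we may take $v'=1$. For every $j$, either $v_j=1$ or $\sum_iq_{ij}(1/y_i-1)=0$. Hence
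$$0=\sum_j(v_j-1)\sum_iq_{ij}(1/y_i-1)=-\sum_ir_i(y_i-1)^2/y_i .$$
So all $y_i=1$, whence $Pv=1$. Since $P$ is invertible, $v$ was already constant.

On vectors modulo constants use the inner product $E(z,z')=\langle z\,(I-P)z'\rangle$, with norm $|z|_E$. A linear cycle is the map $M_Sz=z-(1-1_S)(I-P)z$. It is self-adjoint for $E$, and
$$E(z,M_Sz)=|z|_E^2-\big\langle(1-1_S)(z-Pz)^2\big\rangle\ge\langle(Pz)(z-Pz)\rangle\ge\mu|z|_E^2.\tag{8}$$
If $A_n\to Q$, then (2) and (8) give $|v_{n+1}|_E\ge(\mu-o(1))|v_n|_E$. Otherwise the factor is 1.

We turn to arbitrary patterns, and now allow columns to be cut. Write
$$D(X)=\sum_{i,j}\big(q_{ij}\log(q_{ij}/x_{ij})-q_{ij}+x_{ij}\big)$$
for the divergence of $X$ from the limit; the logarithmic term is zero when $q_{ij}=0$. An adjustment which multiplies a line by $e^\delta$ lowers $D$ by
$$(\text{total of the line})\times(\delta+e^{-\delta}-1).\tag{9}$$
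For a cut problem $D$ is computed from the cut matrices. Along the ISP its values are unaffected by cutting.

**THEOREM 2.** (a) *Some cutting and some schedule reach $Q$ in finitely many cycles if and only if the problem is regular.*

(b) *If the problem is not regular, and $A_n^*$ are the iterates of the ISP, then for every cutting and every schedule*
$$\limsup D(A_n)/D(A_n^*)\ge1.$$

Adjustments preserve the pattern, so the condition in (a) is necessary. We prove next that it is sufficient.

**PROPOSITION 4.** *A regular problem can be cut so that a finite schedule reaches $Q$.*

*Proof.* Suppose that the ISP does not terminate. The numbers $\kappa=\max q_{ij}/(r_ic_j)$ and $\theta=\max(\lambda,\frac12)$ are unchanged by cutting. Cut every column into $k$ equal pieces, where $k$ is a multiple of $1/\eta$ so large that $\zeta\le\zeta_0$.

Let $R$ consist of $\eta k$ pieces of each original column, avoiding the piece $a$ of Proposition 2. Both $Pz$ and $Tz$ are constant on the pieces of an original column, and depend only on the averages of $z$ over the original columns. The left side of (4) is therefore zero, and we can reach a primed vector with $u=1_R/\eta$.

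Define $t',h,\alpha$ as in Proposition 1. When $\alpha_j>0$, cut piece $j$ again in the proportions $\alpha_j:1-\alpha_j$. Treat the two parts alike in all earlier cycles, and in the next cycle omit just the first parts. The new average multiplier on each piece is given by (3) with $\xi=0$. On an original column $h$ is constant and $u$ has average 1, so the average multiplier is exactly $t'$. One full cycle now makes every multiplier equal to $t'$.

Part (b) follows by applying the next proposition to the cut problem. Its upper bound sharpens the constant in Wang's argument [15], whose separate treatment of the vanishing cells we follow. The constant is the value of a maximum margin problem, as in the analysis of gradient descent in [13].

**PROPOSITION 5.** *If the problem is not regular, there is $K>0$, depending only on the pattern and the totals, such that for every schedule*
$$\limsup nD(A_n^*)\le K\le\limsup nD(A_n).$$

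*Proof.* Let $Z$ be the set of non-zero cells of $A$ which vanish in $Q$. Call $h=((h_i),(h'_j))$ *admissible* if $h_i+h'_j=0$ on the pattern of $Q$ and $h_i+h'_j\ge1$ on $Z$.

Admissible vectors exist. Otherwise Farkas's lemma would give a real matrix supported on the pattern of $A$, with zero line sums, which is non-negative and not identically zero on $Z$. Adding a small positive multiple of it to $Q$ would enlarge the pattern of $Q$.

Let $K>0$ be the minimum over admissible vectors of
$$|h|^2=\tfrac12\Big(\sum r_ih_i^2+\sum c_jh_j'^2\Big).$$
For an admissible vector the two sums are equal, since both equal $\sum q_{ij}h_i^2$.

Let $X$ be an iterate of the ISP with correct row sums and column sums $\tilde c_j$. Put $\chi^2=\sum(\tilde c_j-c_j)^2/c_j$ and $W=\sum_Zx_{ij}$. For the minimizing $h$,
$$W\le\sum(x_{ij}-q_{ij})(h_i+h'_j)=\sum h'_j(\tilde c_j-c_j)\le\sqrt K\,\chi.$$

On the pattern of $Q$ write $x_{ij}=q_{ij}e^{l_{ij}}$. The array $l$ tends to zero and has the form (row term) + (column term). On such arrays the linear map taking $l$ to the line sums of $(q_{ij}l_{ij})$ is injective, because zero line sums imply $\sum q_{ij}l_{ij}^2=0$. Hence $\|l\|=O(\chi+W)=O(\chi)$, and
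$$D(X)=W+O(\chi^2)\le(\sqrt K+o(1))\chi.$$
By (9), adjusting the columns lowers $D$ by $(\frac12+o(1))\chi^2$. It therefore raises $1/D$ by at least $(1-o(1))/(2K)$. The same argument applies to adjusting the rows, and the first inequality follows.

Now take any schedule, and suppose that $D_n=D(A_n)\le K'/n$ for all large $n$. Write the accumulated row and column multipliers as $\exp(-h^{(n)}_i)$ and $\exp(-h'^{(n)}_j)$. All the matrices produced tend to $Q$, so (9) gives
$$D_n-D_{n+1}=(1+o(1))|h^{(n+1)}-h^{(n)}|^2.$$
By the Cauchy–Schwarz inequality and partial summation,
$$\sum_{k=1}^n\sqrt{D_k-D_{k+1}}\le\Big(\sum_{k=1}^n\frac1k\Big)^{1/2}\Big(\sum_{k=1}^nD_k\Big)^{1/2}\le(\sqrt{K'}+o(1))\log n.$$
So $h^{(n)}/\log n$ has a limit point $h$ with $|h|^2\le K'$.

The sums $h^{(n)}_i+h'^{(n)}_j$ are bounded on the pattern of $Q$. On $Z$ they are at least $\log n-O(1)$, since each such cell of $A_n$ is at most $D_n$. Thus $h$ is admissible, and $K'\ge K$.

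Finally we return to Pretzel's setting, in which only column 1 may be omitted.

**THEOREM 3.** *Suppose that the problem is regular, $\lambda>0$, and no eigenvector of $P$ with non-zero eigenvalue vanishes in its first coordinate.*

(a) *There is a non-empty open set of positive vectors $v$ such that, for $A=Q(v)$, every schedule with all $S_n\subseteq\{1\}$ satisfies $\|A_n-Q\|\ge c\lambda^n$. Here $c>0$ is independent of the schedule.*

(b) *Let $d$ be the rank of $Q$. There are a cutting of column 1 into $d(d+1)$ pieces and a schedule of some period $p$ omitting only these pieces, both depending on $Q$ alone, with the following property. For every $A$ diagonally equivalent to $Q$ there are $c,C>0$ such that*
$$\|A_n-Q\|\le C\exp(-c\,2^{n/p}).$$

With at least two rows, the hypothesis holds for almost all positive $Q$ with given totals. Indeed, let $e=1_{\{1\}}$ and let $d$ be the smaller dimension of $Q$. It suffices that $Pe,\ldots,P^de$ be independent, which is the non-vanishing of a polynomial in $Q$. They are independent when
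$$q_{ij}=r_ic_j\Big(1+\sum_{k=1}^{d-1}\epsilon_k\,\psi'_k(i)\psi_k(j)\Big),$$
where $(\psi'_k)$ and $(\psi_k)$ are orthonormal systems of mean zero for the weights $r$ and $c$, all $\psi_k(1)\ne0$, and the $\epsilon_k$ are small, positive and distinct.

*Proof of* (a). Take an orthonormal eigenbasis $\psi_k$ for the vectors of mean zero, with eigenvalues $\lambda=\lambda_1\ge\lambda_2\ge\cdots$. Choose the signs so that $\beta_k=\psi_k(1)\ge0$; then $\beta_1>0$. In the coordinates $z_k=\langle v\psi_k\rangle$ a linear cycle is
$$z'_k=\lambda_kz_k+\beta_k\Delta,$$
where $\Delta=0$ for a full cycle and $\Delta=c_1\sum_l(1-\lambda_l)\beta_lz_l$ if column 1 is omitted.

Let $\mathcal C_\tau$ be the cone defined by
$$z_1>0,\qquad-\tau z_1\le z_k\le(\beta_k/\beta_1+\tau)z_1 .$$
For a sufficiently small $\tau_0>0$ we have $\Delta\ge0$ on $\mathcal C_{\tau_0}$. So for $0\le\tau\le\tau_0$ both linear cycles preserve $\mathcal C_\tau$, and satisfy $z'_1\ge\lambda z_1$ there. In these cones $\operatorname{osc}v$ is comparable with $z_1$. By (2), near the vector 1 a true cycle sends a point of $\mathcal C_\tau$ into $\mathcal C_{\tau+Cz_1}$, with $z'_1\ge\lambda z_1(1-Cz_1)$.

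Both linear cycles are strict contractions for $|\cdot|_E$. This follows from (8), since $z-Pz$ has mean zero and so cannot vanish outside column 1 unless $z$ is constant. By (2), therefore, $\sum_n\operatorname{osc}v_n=O(\operatorname{osc}v_0)$ near 1, uniformly in the schedule.

Take $v_0$ close to 1 and in the interior of $\mathcal C_{\tau_0/2}$. By induction the iterates stay in $\mathcal C_{\tau_0}$, and the product of the numbers $1-Cz_1$ stays above $\frac12$. This proves (a).

*Proof of* (b). We choose a period of the linear procedure which sends every vector to a constant. The method is Kalman's dead-beat control [5]. Its use here was suggested by the exact stopping rules for Markov chains of Lovász and Winkler [8].

Divide column 1 into $d$ equal groups, numbered $l=0,\ldots,d-1$. Group $l$ is adjusted in cycles $0,\ldots,l$. It is then omitted, and is later released piece by piece. A released piece is adjusted in every remaining cycle of the period.

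Let $\alpha_l(n)$ be the fraction of column 1 which belongs to group $l$ and is omitted in cycle $n$. For a large integer $L$, unrelated to the earlier one, we take
$$\alpha_l(n)=1/d\quad(l<n<L),\qquad\alpha_l(L+k)=\tau_k/d+\epsilon_{lk}\quad(0\le k<d),$$
where $\tau_k=(d-k)/(d+1)$ and $\sum_l\epsilon_{lk}=0$. Cycle $L+d$ is full and ends the period. If the $\epsilon_{lk}$ are small, these fractions decrease and can be realized with $d+1$ pieces in each group.

In the linear procedure let $z_n$ be the vector of average multipliers of the original columns. Put $w_n=Pz_n$ and $\omega_n=w_n(1)$. Then
$$w_{n+1}=Pw_n+f_nPe,\qquad f_n=\sum_{l<\min(n,d)}\alpha_l(n)(\omega_l-\omega_n).\tag{10}$$
The range $V$ of $P$ has dimension $d$. The eigenvalues on $V$ are simple, since otherwise some eigenvector would vanish in its first coordinate. Vandermonde's determinant now shows that $Pe,\ldots,P^de$ is a basis of $V$, and that $w\in V$ is determined by the numbers $(P^lw)(1)$ for $0\le l<d$.

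If $\omega=(\omega_0,\ldots,\omega_{d-1})$ is zero, then $f_n=0$ for $n<d$, and hence $w_0=0$. Thus $w_0\mapsto\omega$ is an isomorphism of $V$ onto $\mathbb R^d$, and it takes constants to constants. We regard all later quantities as linear functions of ω.

Let $\bar\omega$ be the mean of its $d$ entries. For $d\le n<L$ the procedure is the linear MISP, with first multiplier $\bar\omega$. Deleting the first row and column of the irreducible stochastic matrix $P$ leaves a matrix of spectral radius less than 1. So the linear map $\omega\mapsto w_L-\bar\omega$, which vanishes on constants, tends to zero as $L\to\infty$.

Since $Pe,\ldots,P^de$ is a basis, there are unique inputs $f^*_L,\ldots,f^*_{L+d-1}$ for which the first equation of (10) gives $w_{L+d}=\bar\omega$. Let $\omega^*_{L+k}$ be the first coordinates along this trajectory. Both $f^*_{L+k}$ and $\omega^*_{L+k}-\bar\omega$ are linear functions of $w_L-\bar\omega$ with coefficients independent of $L$. Define the $\epsilon_{lk}$ by the identities
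$$\sum_l\epsilon_{lk}\omega_l=f^*_{L+k}-\tau_k(\bar\omega-\omega^*_{L+k}).$$
Then $\sum_l\epsilon_{lk}=0$, and the $\epsilon_{lk}$ are as small as we please for large $L$. By induction on $k$, the second equation of (10) produces exactly the required inputs. The last cycle therefore gives the constant vector $\bar\omega$.

By (2), one period of the true procedure satisfies $\operatorname{osc}v_{(k+1)p}\le C(\operatorname{osc}v_{kp})^2$. It remains to show that these oscillations tend to zero from every start. The decrease of $D$ in the first cycle of each period tends to zero. That cycle is full, so by (9) the column sums of $A_{kp}$ tend to their totals. Any limit point of $A_{kp}$ is of the form $Q(v)$ with $v$ positive and has the desired sums. It therefore equals $Q$ by [11, Proposition 1]. As the oscillation never increases within a period, (b) follows.

We have not determined the best exponent in Theorem 1. For matrices with entries between 1 and 18 and equal column totals, the results above place the exponent of $1/N$ that can always be attained between $\frac12$ and 1. We also do not know how much more can be gained if rows may be omitted as well, since Proposition 3 relies on every row being adjusted.

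**References**

1. J. Altschuler, J. Weed and P. Rigollet, "Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration", arXiv:1705.09634 (2017).
2. N. Bansal, D. Dadush, S. Garg and S. Lovett, "The Gram–Schmidt walk: a cure for the Banaszczyk blues", arXiv:1708.01079 (2017).
3. A. Cohen and M. B. Nathanson, "Sinkhorn limits in finitely many steps", arXiv:1912.00095 (2019).
4. W. E. Deming and F. F. Stephan, "On a least squares adjustment of a sampled frequency table when the expected marginal totals are known", *Ann. Math. Stat.*, 11 (1940), 427–444.
5. R. E. Kalman, "On the general theory of control systems", *Proc. First IFAC Congress* (Moscow, 1960).
6. P. A. Knight, "The Sinkhorn–Knopp algorithm: convergence and applications", *SIAM J. Matrix Anal. Appl.*, 30 (2008), 261–275.
7. T. Lehmann, M.-K. von Renesse, A. Sambale and A. Uschmajew, "A note on overrelaxation in the Sinkhorn algorithm", *Optim. Lett.*, 16 (2022), 2209–2220.
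8. L. Lovász and P. Winkler, "Efficient stopping rules for Markov chains", *Proc. 27th ACM Symposium on Theory of Computing* (1995), 76–82.
9. H. Moradian and S. S. Kia, "A study on accelerating average consensus algorithms using delayed feedback", arXiv:1912.04442 (2019).
10. Y. Peres and P. Winkler, "Can extra updates delay mixing?", *Comm. Math. Phys.*, 323 (2013), 1007–1016.
11. O. Pretzel, "Convergence of the iterative scaling procedure for non-negative matrices", *J. London Math. Soc.* (2), 21 (1980), 379–384.
12. Z. Qu, A. Galichon, W. Gao and J. Ugander, "On Sinkhorn's algorithm and choice modeling", arXiv:2310.00260 (2023).
13. D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro, "The implicit bias of gradient descent on separable data", *J. Mach. Learn. Res.*, 19 (2018), no. 70.
14. J. N. Tsitsiklis, "A comparison of Jacobi and Gauss–Seidel parallel iterations", *Appl. Math. Lett.*, 2 (1989), 167–170.
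15. G. Wang, "Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis", arXiv:2606.28973 (2026).
16. "Critical convergence and transition laws for Tyler and Sinkhorn iterations", preprint, arXiv:2612.50700.
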